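# Poisson Counts Fix the Vote: Tight Convergence of Sparsified signSGD under Data Heterogeneity and Worker Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude-aware sparsification was proposed as a way to make signSGD with majority vote converge on heterogeneous data. For a fixed number of workers, however, its guarantee is void when the gradient is small, and the expected vote can point uphill. We remove this defect by changing only the compressor. Using shared randomness, we make the expected vote that of two Poisson counts plus symmetric noise. It then has the sign of the true global gradient for any number of workers, sampling rate and sparsity budget, and for any bounded unbiased noise. With $n$ workers selected per round on average, the gradient norm decays as $O(\sqrt{d/T}+(d/(nT))^{1/4})$, with no error floor and no memory at the workers or the server. We prove a matching $\ell_1$ lower bound for memoryless coordinate-wise rules. A second ternary compressor needs no gradient bound. For a fixed set of workers with exact gradients, it attains $\tilde O(\sqrt{d/T})$.

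## 1 Introduction

In signSGD with majority vote (Bernstein et al., 2018), the workers upload signs and the server broadcasts the sign of their sum. Both links carry one symbol per coordinate, and only the model is stored between rounds. This suits federated learning, where a worker may take part only occasionally. When the workers hold different data, however, the majority need not agree with the global gradient (Chen et al., 2020).

Jin et al. (2023) let each worker keep a sign with probability proportional to the magnitude of the entry. Theorem 2 of their paper states that the resulting method, sparsignSGD, satisfies
$$
\frac1T\sum_{t}\sum_{i=1}^d(1-2\rho_i)(1-2\kappa_i^{(t)})\,|\nabla_iF(w^{(t)})|=O\big(\sqrt{d/T}\big)\tag{1}
$$
after $T$ rounds in dimension $d$. Here $\rho_i<1/2$ is the probability that the average stochastic gradient has the wrong sign, and $\kappa_i^{(t)}$ bounds the probability of wrong aggregation. For a fixed number $M$ of workers, $1-2\kappa_i^{(t)}$ can be negative at small gradients. Hence (1) does not imply convergence to a stationary point.

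We keep their algorithm and design compressors for which the corresponding factor is positive. Our contributions are the following.

1. We give a sparse, magnitude-aware compressor whose expected majority vote always has the sign of the true gradient, even though only a sample of the workers is contacted (Theorem 1).
2. We replace $(1-2\rho_i)(1-2\kappa_i^{(t)})$ in (1) by an explicit positive factor. This yields convergence for every $M$, with linear speedup in the number of selected workers and constant expected batch size (Theorem 2). The rate is optimal among memoryless coordinate-wise rules, even those with an uncompressed uplink (Theorem 3).
3. Under full participation, we replace $1-2\kappa_i^{(t)}$ by a positive constant that does not depend on the data, without bounding the local gradients (Theorems 4 and 5). This constant is exponentially small in $M$, and we show that the base of the exponential is the best possible.

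## 2 Related Works

**Majority vote on heterogeneous data:** The known bounds for votes over stochastic signs have an error floor, typically of order $M^{-1/2}$ (Jin et al., 2020; Xiang and Su, 2022; Sun et al., 2023; Jin et al., 2024; Jiang et al., 2024, 2025). Letting the compression noise grow with $T$ removes the floor, at the rate $T^{-1/8}$ for the gradient norm (Jin et al., 2020, 2024). Jiang et al. (2026) proved that a floor does occur for stochastic signs, already with three workers and exact gradients. To our knowledge, no earlier memoryless majority vote attains $(nT)^{-1/4}$ on heterogeneous data.

**Other aggregation rules:** Averaging ternary messages gives linear speedup but loses the ternary downlink (Wen et al., 2017; Jin et al., 2024). An unbiased random sign at the server gives $O((d/T)^{1/4})$, without speedup (Jiang et al., 2024, 2025). The error-feedback result of Jin et al. (2023, Theorem 3) has the same order.

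Memory permits faster rates under further assumptions. Examples are EF21 with exact gradients (Richtárik et al., 2021), and the $(MT)^{-1/3}$ rate that Jiang et al. (2026) obtain by server-side tracking under mean-squared smoothness. These methods lie outside the class studied here.

**Shared randomness:** Shared seeds have been used to give compression errors a prescribed law (Hegazy et al., 2024). Our first compressor pursues this idea with classical tools: Poissonization, size biasing, and the compound geometric law of the Pollaczek–Khinchine formula. The second uses dithered periodic quantization (Boufounos, 2012). Its Fourier representation of the sign, and the Hilbert kernel in its converse, follow the two-party analysis of the greater-than function by Srinivasan and Yehudayoff (2023). An exponential loss for one-bit estimation of a sum of phases appears in Trojek et al. (2005).

## 3 Problem Setup

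The $M$ workers minimize $F(w)=\frac1M\sum_{m=1}^Mf_m(w)$ over $w\in\mathbb R^d$. The local objectives need not resemble one another. We set $\mathrm{sign}(0)=0$.

> **Algorithm 1** (Ternary majority vote with worker sampling; Jin et al., 2023). For $t=0,\dots,T-1$:
> 1. Each worker joins $S^{(t)}$ independently with a known probability $p_s>0$.
> 2. Each $m\in S^{(t)}$ evaluates stochastic gradients at $w^{(t)}$ and sends $\hat g_m^{(t)}\in\{-1,0,1\}^d$.
> 3. The server broadcasts $\tilde g^{(t)}=\mathrm{sign}\big(\sum_{m\in S^{(t)}}\hat g_m^{(t)}\big)$.
> 4. The model becomes $w^{(t+1)}=w^{(t)}-\eta\tilde g^{(t)}$.

Write $n=Mp_s$. For $B|u|\le1$, the original compressor $\mathrm{sparsign}(u,B)$ returns $\mathrm{sign}(u)$ with probability $B|u|$, and $0$ otherwise.

We use one additional resource: the selected workers share fresh randomness that is independent of the data. It suffices for each to know a common seed, the size of $S^{(t)}$ and its own rank in $S^{(t)}$.

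For a vote $V$ and a target $x\neq0$, we call $\mathrm{sign}(x)\,\mathbb E V$ the *margin*. If ties are broken by a fair coin, the probability of wrong aggregation is $(1-\text{margin})/2$.

## 4 The Convergence of Poissonized sparsignSGD

The margin of sparsign can be negative. Take the inputs $(c,c,-2c)$, the pattern that Jiang et al. (2026) use for binary signs, and let $b=p_sBc\in(0,1/2)$. The expected vote is
$$(1-2b)(2b-b^2)+2b\big(b^2-(1-b)^2\big)=-b^2(1-2b)<0 .$$
By continuity, it stays negative when the mean of the inputs is made slightly positive.

This could not happen if the positive and negative votes were independent Poisson counts. Their difference would be a symmetric variable plus a Poisson variable pointing in the correct direction. But a Poisson count sometimes requires several votes from one worker. Our compressor supplies these extra votes through a public offset.

We begin with one coordinate. Worker $m$ can draw independent copies of a random variable $u_m\in[-G,G]$, independently of the other workers. Fix a budget $0<B\le1/G$, and put
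$$p=p_sBG/2\le\tfrac12,\qquad\lambda=p/2 .$$

**Definition 1 (Poissonized sparsign).** A *ticket* is a triple $(s,N,J)$. Here $N-1\sim\mathrm{Poisson}(\lambda)$, $J$ is uniform on $\{0,\dots,N-1\}$ given $N$, and $s$ is an independent uniform sign.

1. *Shared step.* Each selected worker is independently *active* with probability $BG/2$. An active worker receives $K_m$ independent tickets, where $P(K_m=j)=(1-p)p^{j-1}$ for $j\ge1$. Its first ticket is $(s_m,N_m,J_m)$. Let $\Gamma$ be the sum of $sJ$ over all tickets of all workers.
2. *Local step.* An active worker draws $N_m$ copies of $u_m$ and computes, with independent coins,
$$W_m=\sum_{l=1}^{N_m}\mathrm{sparsign}(u_m^{(l)},1/G),\qquad Y_m=s_m\mathbf 1\{s_mW_m>J_m\}.$$
3. *Message.* If at least $|\Gamma|$ active workers have $s_m=-\mathrm{sign}(\Gamma)$, the first $|\Gamma|$ of them send $\hat u_m=Y_m-s_m$, and the other active workers send $\hat u_m=Y_m$. Otherwise, all send $0$.

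Workers that are not active have $\hat u_m=Y_m=0$. Since $Y_m\in\{0,s_m\}$, every message is ternary. An active worker uses $1+\lambda\le5/4$ samples on average.

**Theorem 1.** *Let $x=\frac1M\sum_m\mathbb Eu_m$, $a=\frac1M\sum_m\mathbb E|u_m|$, and*
$$\zeta(a)=\frac4{nB}+2\sqrt{\frac a{nB}}+\frac{2G}{\sqrt M}.$$
*For every $M\ge1$, the vote $V=\mathrm{sign}(\sum_m\hat u_m)$ has mean zero if $x=0$, and in general*
$$\mathrm{sign}(x)\,\mathbb EV\ \ge\ \frac13\cdot\frac{|x|}{|x|+\zeta(a)}.\tag{2}$$
*The expected number of nonzero messages is at most $\frac{nB}4\big(a+2G/\sqrt M\big)$.*

**Remark 1 (Relation to sparsign).** For deterministic inputs, the quantity in (1) is
$$\kappa=\Big(1-\frac{Bp_sx^2}{(\sqrt{a_+}+\sqrt{a_-})^2}\Big)^M\ge1-\frac{nBx^2}a,\qquad a_\pm=\frac{a\pm|x|}2 .$$
So $1-2\kappa\le0$ whenever $x^2\le a/(2nB)$, whereas (2) is positive for all $x\ne0$.

Suppose now that $a\ge p_sBG^2$, which holds for small sampling rates or budgets. Whenever $1-2\kappa>0$, we then have $\zeta(a)\le14|x|$, so (2) is at least $1/45$. Thus at most a constant factor is lost where the earlier bound is informative. Sparsity is also retained up to the term $G/\sqrt M$, since sparsign sends $nBa$ nonzero messages on average.

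For vectors, we apply Definition 1 to each coordinate with the same tickets. The analysis uses three assumptions.

**Assumption 1 (Lower bound).** $F\ge F^*$, and $F(w^{(0)})-F^*\le\Delta$.

**Assumption 2 (Smoothness).** $F(y)\le F(w)+\langle\nabla F(w),y-w\rangle+\frac L2\|y-w\|_2^2$ for all $w,y$.

**Assumption 3 (Bounded unbiased estimators).** At any $w$, the workers can draw mutually independent estimators $g_m$, repeatedly, with $\mathbb Eg_m=\nabla f_m(w)$ and $\|g_m\|_\infty\le G$.

A bound $G$ is already needed to define sparsign with a fixed budget. Throughout,
$$\eta=\sqrt{\frac{2\Delta}{LdT}},\qquad\delta_T=\sqrt{\frac{2L\Delta d}T},\qquad a_i(w)=\frac1M\sum_m\mathbb E|g_{m,i}|.$$

**Theorem 2.** *Under Assumptions 1–3, for all $M\ge1$, $p_s\in(0,1]$ and $B\in(0,1/G]$, Algorithm 1 with Poissonized sparsign satisfies*
$$\frac1T\sum_{t<T}\sum_{i=1}^d\mathbb E\,\frac{|\nabla_iF(w^{(t)})|^2}{|\nabla_iF(w^{(t)})|+\zeta(a_i(w^{(t)}))}\le3\delta_T.\tag{3}$$
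*Consequently, with $\bar\zeta=\frac1T\sum_{t<T}\sum_i\mathbb E\,\zeta(a_i(w^{(t)}))$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|_1\le3\delta_T+\sqrt{3\delta_T\bar\zeta}.\tag{4}$$
*If $B=1/G$ and $n\ge1$, then also*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|_2\le3\sqrt{\frac{2L\Delta d}T}+5\Big(\frac{2L\Delta dG^2}{nT}\Big)^{1/4}.\tag{5}$$

**Remark 2.** The last term of (5) has the order of the usual bound for uncompressed SGD with $n$ samples of variance $dG^2$ per round. When it dominates, the number of rounds is smaller by a factor of order $n$ than in the $(d/T)^{1/4}$ bounds of Section 2. The noise may be skewed, and $\rho_i$ may exceed $1/2$.

**Remark 3.** We assume unbiasedness where Jin et al. (2023) assume $\rho_i<1/2$. The latter alone does not suffice for (1), whose proof treats the sign error and the aggregation error as independent. For example, take $M=d=p_s=B=1$ and $F(w)=\ln(1+e^w)$. Let $g=0.6$ with probability $0.6$, and $g=-1$ otherwise. Then $\rho=0.4$ and $\kappa=1-\mathbb E|g|=0.24$, but the expected vote is $-0.04$. The iterates drift towards $+\infty$, where $F'\to1$. Theorem 5 below gives a valid bound in terms of $\rho_i$.

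We next show that (4) is tight. A *memoryless rule with sample budget $k$* consists of any constant step size and a randomized map, the same for all rounds and coordinates. The map takes the $i$-th entries of the current round's stochastic gradients to $\tilde g_i\in\{-1,0,1\}$. The numbers of gradients drawn are independent of the data, and their total has mean at most $k$. The uplink is unrestricted.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<a\le G$, $k\ge G/a$ and $T\ge\max\{L\Delta/(da^2),\,daG/(kL\Delta)\}$. For every memoryless rule with sample budget $k$, some problem satisfying Assumptions 1–3 with $a_i\equiv a$ has*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|_1\ge c_0\Big(\delta_T+\sqrt{\delta_T\,d\sqrt{aG/k}}\Big).$$

**Remark 4.** Our method is such a rule with $k=nBG$. If $a\ge\max\{1/(nB),\,p_sBG^2\}$, then $\zeta(a)\le8\sqrt{aG/k}$. On problems with $a_i\le a$, the bound (4) then matches Theorem 3 in every parameter. This range includes the worst case $a=G$ whenever $k\ge1$. The hard problems have identical workers, so in this range heterogeneity and the ternary uplink together cost only a constant factor.

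## 5 Majority Vote without Bounded Gradients

Theorem 3 relies on gradient noise. When the average gradient is accurate, a majority vote can reach the rate on the right of (1). In this section $p_s=1$, and Assumption 3 is dropped.

Fix $0<r\le R$. Let $\psi$ be the odd continuous function that equals $1$ on $[r,R]$, vanishes on $[2R,\infty)$, and is linear on $[0,r]$ and on $[R,2R]$. Put
$$\hat\psi(\omega)=\frac2\pi\int_0^\infty\psi(y)\sin(\omega y)\,dy,\qquad\theta=\frac{3\sqrt3}{2\pi}\approx0.827 .$$

**Definition 2 (Phase compressor).** The shared randomness consists of:

- a frequency $\omega>0$ with density proportional to $|\hat\psi|$;
- independent uniform angles $\alpha_1,\dots,\alpha_M$;
- a sign $s$ with conditional mean $\mathrm{sign}(\hat\psi(\omega))\cos(\sum_m\alpha_m)$.

Given $u_m\in\mathbb R$, worker $m$ reduces $\alpha_m+\omega u_m/M$ modulo $2\pi$ to $\phi_m\in[-\pi,\pi)$. It rounds $3\phi_m/(2\pi)$ to the nearest $Z_m\in\{-1,0,1\}$ and sends $\hat u_m=sZ_m$.

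**Theorem 4.** *(i) There is a constant $\gamma\ge\theta^M/\big(4\sqrt M(4+\ln(R/r))\big)$ such that, for all $u\in\mathbb R^M$ with mean $\bar u$,*
$$\mathbb E\,\mathrm{sign}\Big(\sum_m\hat u_m\Big)=\gamma\,\psi(\bar u).$$

*(ii) Let $M\ge2$. Consider all one-round schemes with three-valued messages, shared randomness and any server output in $[-1,1]$. Let $\gamma^*(\epsilon)$ be the supremum of their worst-case margins over $\{u\in[-1,1]^M:|\bar u|\ge\epsilon\}$. Then*
$$\frac{\theta^M}{4\sqrt M}\le\liminf_{\epsilon\to0}\gamma^*(\epsilon)\ln\frac1\epsilon\le\limsup_{\epsilon\to0}\gamma^*(\epsilon)\ln\frac1\epsilon\le9\sqrt M\,\theta^M .$$

Let $\bar g^{(t)}=\frac1M\sum_mg_m^{(t)}$. The local estimators may now be biased, unbounded and mutually dependent. Given the past, let $\rho_i^{(t)}$ be the probability that $\mathrm{sign}(\bar g_i^{(t)})\ne\mathrm{sign}(\nabla_iF(w^{(t)}))$. Let $\nu_i^{(t)}$ be the probability that $|\bar g_i^{(t)}|\notin\{0\}\cup[r,R]$.

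**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 1 with the phase compressor on each coordinate satisfies*
$$\frac1T\sum_{t<T}\sum_i\mathbb E\Big[(1-2\rho_i^{(t)}-\nu_i^{(t)})\,|\nabla_iF(w^{(t)})|\Big]\le\frac{\delta_T}\gamma.\tag{6}$$
*With $r=\delta_T/d$ and $R=2\sqrt{2L\Delta}\,(1+\sqrt T)$, it also satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|_1\le5\sqrt M\,\theta^{-M}\big(6+\ln(dT)\big)\delta_T+\frac2T\sum_{t<T}\mathbb E\|\bar g^{(t)}-\nabla F(w^{(t)})\|_1.\tag{7}$$

**Remark 5.** If the gradients are $b$-bit fixed-point numbers, a range with $R/r=M2^b$ makes $\nu_i^{(t)}=0$. Then (6) is (1) with $1-2\kappa_i^{(t)}$ replaced by the positive constant $\gamma$. With exact gradients, (7) gives $\tilde O(\sqrt{d/T})$ for each fixed $M$, with no smoothness, boundedness or similarity condition on the individual $f_m$. The factor $\theta^{-M}\approx1.21^M$ limits this compressor to small groups of workers.

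## 6 Conclusion

The bias of the majority vote can be removed by the compressor alone. Poissonized sparsign converges for every number of workers and every sampling rate. Its rate is optimal among memoryless coordinate-wise rules in the range of Remark 4. The phase compressor recovers the rate of centralized sign descent, up to a logarithm, for each fixed number of workers. Our results are theoretical and assume honest workers with shared randomness. We do not know whether the term $G/\sqrt M$ in $\zeta$ is necessary when $a<p_sBG^2$.

## A Proofs

### A.1 Proof of Theorem 1

Let $Z=\Gamma+\sum_mY_m$. We first identify its law.

**Lemma 1.** *$Z$ has the law of $P_+-P_-+\Gamma'$, where the three terms are independent, $P_\pm\sim\mathrm{Poisson}(nB(a\pm x)/8)$, and $\Gamma'$ is a copy of $\Gamma$.*

*Proof.* Set $K_m=0$ if worker $m$ is not active. Including the randomness of selection, the $K_m$ are independent, and $P(K_m=j)=(1-p)p^j$ for $j\ge0$. Let $\Gamma_m$ be the sum of $sJ$ over the tickets of worker $m$. For $z=e^{\mathrm it}$,
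$$\Phi:=\mathbb Ez^{\Gamma_m}=\frac{1-p}{1-p\,\mathbb E\cos(tJ)}.\tag{8}$$

Given $K_m\ge1$, the variable $K_m-1$ has the unconditional law of $K_m$. So the tickets after the first contribute an independent factor $\Phi$, and
$$\mathbb Ez^{\Gamma_m+Y_m}-\Phi=p\,\Phi\;\mathbb E\big[z^{s_mJ_m}(z^{Y_m}-1)\,\big|\,K_m\ge1\big].$$

Condition further on $N_m=\ell$ and $W_m=W$. The pair $(s_m,J_m)$ is still uniform, and $|W|\le\ell$. The last expectation therefore becomes a telescoping sum:
$$\frac1{2\ell}\sum_{s=\pm1}\sum_{j=0}^{\ell-1}\mathbf 1\{sW>j\}\big(z^{s(j+1)}-z^{sj}\big)=\frac{z^W-1}{2\ell}.$$

Given $N_m=\ell$, we have $\mathbb Ez^{W_m}=\chi^\ell$, where
$$\chi=1+\frac{\mathbb Eu_m^+}G(z-1)+\frac{\mathbb Eu_m^-}G(z^{-1}-1)$$
and $u^\pm$ denote positive and negative parts. Moreover, $\frac p{2\ell}P(N=\ell)=e^{-\lambda}\lambda^\ell/\ell!$. Hence
$$\mathbb Ez^{\Gamma_m+Y_m}=\Phi\Big(1+\sum_{\ell\ge1}e^{-\lambda}\frac{\lambda^\ell}{\ell!}(\chi^\ell-1)\Big)=\Phi\,e^{\lambda(\chi-1)}.$$
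The pairs $(\Gamma_m,Y_m)$ are independent across workers. Multiplying over $m$ and using $M\lambda/G=nB/4$ proves the lemma. ∎

**Lemma 2.** *Let $Z_0$ be symmetric and integer valued, with $\mathbb E\cos(tZ_0)\ge e^{-v^2t^2/2}$ for all real $t$ and some $v\ge1$. If $Q\sim\mathrm{Poisson}(\mu)$ is independent of $Z_0$, then $\mathbb E\,\mathrm{sign}(Z_0+Q)\ge\frac13\,\mu/(\mu+v)$.*

*Proof.* For an integer $j\ge1$, symmetry gives
$$\mathbb E\,\mathrm{sign}(Z_0+j)=P(-j<Z_0\le j)\ge\mathbb E(1-|Z_0|/j)_+ .$$
The triangle function has a nonnegative integrable Fourier transform. So the right side is at least $\mathbb E(1-v|\xi|/j)_+$, where $\xi$ is standard normal.

By concavity, $P(|\xi|\le y)\ge\frac23\min\{1,y\}$. Therefore
$$\mathbb E\,\mathrm{sign}(Z_0+j)\ge\int_0^1P(|\xi|\le yj/v)\,dy\ge\tfrac13\min\{1,j/v\}\ge\tfrac13\big(1-(1-1/v)^j\big).$$
For $j=0$, both ends vanish. Averaging over $j=Q$ gives $\frac13(1-e^{-\mu/v})\ge\frac13\mu/(\mu+v)$. ∎

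*Proof of Theorem 1.* Let $E_+$ and $E_-$ be the events that step 3 finds too few workers, with $\Gamma>0$ and $\Gamma<0$ respectively. Outside these events, $\sum_m\hat u_m=Z$.

On $E_+$, fewer than $\Gamma$ workers can have $Y_m=-1$, so $Z>0$. Likewise, $Z<0$ on $E_-$. Reversing all ticket signs exchanges the two events, so they are equally likely. Since $V=0$ on both,
$$\mathbb EV=\mathbb E\,\mathrm{sign}(Z)-P(E_+)+P(E_-)=\mathbb E\,\mathrm{sign}(Z).$$

Next, $\mathbb EJ^2=\mathbb E[(N-1)(2N-1)]/6=(2\lambda^2+3\lambda)/6\le\lambda$, and $p/(1-p)\le4\lambda$. With (8), these give
$$\mathbb E\Gamma^2=M\frac p{1-p}\mathbb EJ^2\le4M\lambda^2,\qquad\Phi=\Big(1+\frac p{1-p}\mathbb E[1-\cos tJ]\Big)^{-1}\ge e^{-2\lambda^2t^2}.$$

Suppose $x\ge0$; the other case is symmetric. By Lemma 1, $Z$ has the law of an independent sum $Z_0+Q$, where $Q\sim\mathrm{Poisson}(nBx/4)$ and $Z_0$ is symmetric with
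$$\mathbb E\cos(tZ_0)=\Phi^M\exp\Big(-\frac{nB(a-x)}4(1-\cos t)\Big)\ge\exp\Big(-\Big(4M\lambda^2+\frac{nBa}4\Big)\frac{t^2}2\Big).$$
If $x=0$, then $Z$ is symmetric and $\mathbb EV=0$. In general, Lemma 2 applies with
$$v=1+\tfrac12\sqrt{nBa}+2\lambda\sqrt M=\tfrac{nB}4\zeta(a),$$
and yields (2).

Finally, at most $\sum_m|Y_m|+|\Gamma|$ messages are nonzero. We have
$$\mathbb E|Y_m|=p\,\mathbb E\Big[\frac{|W_m|}{2N_m}\,\Big|\,K_m\ge1\Big]\le\frac{\lambda\,\mathbb E|u_m|}G,\qquad\mathbb E|\Gamma|\le2\lambda\sqrt M .$$
Adding these bounds gives the stated count. ∎

### A.2 Proof of Theorem 2

Since $\|\tilde g^{(t)}\|_2^2\le d$, summing Assumption 2 over the rounds gives
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla F(w^{(t)}),\tilde g^{(t)}\rangle\le\frac\Delta{\eta T}+\frac{L\eta d}2=\delta_T.\tag{9}$$
Given $w^{(t)}$, Theorem 1 applies to coordinate $i$ with $x=\nabla_iF(w^{(t)})$. Substituting (2) into (9) proves (3).

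Let $A$ be the left side of (4). The Cauchy–Schwarz inequality, taken over $t$, $i$ and the randomness, turns (3) into $A^2\le3\delta_T(A+\bar\zeta)$. This implies (4).

If $B=1/G$ and $n\ge1$, then $\zeta(a_i)\le\zeta_0:=8G/\sqrt n$. For any vector $y$,
$$\sum_i\frac{y_i^2}{|y_i|+\zeta_0}\ge\frac{\|y\|_2^2}{\|y\|_2+\zeta_0}.$$
The same argument now bounds the left side of (5) by $3\delta_T+\sqrt{3\delta_T\zeta_0}$, which proves (5). ∎

### A.3 Proof of Theorem 3

In this proof, $\eta$ is the step size of the given rule. Let $c=10^{-5}$, $\Delta'=\Delta/d$, and
$$\epsilon=\max\Big\{\Big(\frac{cL\Delta'}T\Big)^{1/2},\Big(\frac{cL\Delta'aG}{kT}\Big)^{1/4}\Big\},\qquad\beta=\epsilon\sqrt{\frac k{aG}},\qquad b=\min\{1,\beta\}.$$
The hypotheses and the choice of $\epsilon$ give
$$\epsilon\le a,\qquad15\epsilon^2\le L\Delta',\qquad T\le\frac{cL\Delta'}{\epsilon^2b^2}.\tag{10}$$
It suffices to prove the lower bound $d\epsilon/20$.

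Take $f_m(w)=F(w)=\sum_iH(w_i)$, where $H'$ is $L$-Lipschitz and $|H'|\le\epsilon$. When $H'(w_i)=x$, let the stochastic entry be $\pm G$ with probabilities $(a\pm x)/(2G)$, and $0$ otherwise. Assumption 3 holds with $a_i\equiv a$.

Each coordinate is a Markov chain $w_{t+1}=w_t-\eta V$, in which the law $P_x$ of $V$ depends only on $x=H'(w_t)$. We will choose $H$ and $w_0$, with initial gap at most $\Delta'$, so that $|H'(w_t)|=\epsilon$ in an expected fraction at least $1/20$ of the rounds.

**Large steps.** Suppose $\eta\ge4\epsilon/L$. We use a resisting construction on the lattice of iterates, as in Tao et al. (2026). Choose $\ell\in[4\epsilon/L,8\epsilon/L]$ such that $\eta/\ell$ is an integer. Let $H'$ be the triangle wave of period $\ell$ and range $[-\epsilon,\epsilon]$, with $H'(w_0)=\epsilon$. It is $L$-Lipschitz, and $H$ is periodic with oscillation at most $\epsilon\ell\le\Delta'$. Every iterate has $H'(w_t)=\epsilon$.

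**Small steps.** Suppose $\eta<4\epsilon/L$. Let $H(0)=0$, and let $H'(w)$ be $Lw$ clipped to $[-\epsilon,\epsilon]$. Put
$$I=(-\epsilon/L,\epsilon/L),\qquad h=5\epsilon/L,\qquad w_0=\Delta'/\epsilon\ge3h .$$
Then $H(w_0)\le\Delta'$. We must show that $f=\frac1T\sum_{t<T}P(w_t\notin I)$ is at least $1/20$.

Use the squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$. Between single stochastic entries with means $x$ and $0$, it is at most $x^2/(aG)$, because $|\sqrt{1+y}-1|\le|y|$. This distance is subadditive over independent samples and does not increase under randomized maps. Averaging over the sample counts gives
$$\sum_v\big(\sqrt{P_x(v)}-\sqrt{P_0(v)}\big)^2\le\beta^2\qquad(|x|\le\epsilon).$$
Write $\sigma_x^2=\mathbb E_xV^2$ and $\sigma=\sigma_0$. The triangle and Cauchy–Schwarz inequalities yield
$$|\sigma_x-\sigma|\le\beta,\qquad|\mathbb E_xV-\mathbb E_0V|\le D:=\beta(2\sigma+\beta).$$
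We may assume $\mathbb E_0V\le0$; otherwise, start at $-w_0$ and study the reflected chain. Thus $\mathbb E_xV\le D$ for all $|x|\le\epsilon$.

*Case 1: $\eta\sigma\ge80h\beta$.* Here the noise keeps the chain from settling in $I$. Since $\eta<h$, we have $\sigma\ge80\beta$. Hence $\sigma/2\le\sigma_x\le3\sigma/2$ and $D\le\frac52\beta\sigma\le\eta\sigma^2/(32h)$.

Let $\varphi'(w)=(2h-|w-h|)_+$. Then $\varphi$ attains its maximum at $w_0$, and $\varphi''\ge-1$ almost everywhere. Also $\varphi''=1$ on $(-h,h)$, which contains every step that starts in $I$. Taylor's formula gives
$$0\ge\frac{\mathbb E\varphi(w_T)-\varphi(w_0)}T\ge-2h\eta D+\frac{\eta^2\sigma^2}8\big((1-f)-9f\big).$$
As $2h\eta D\le\eta^2\sigma^2/16$, it follows that $f\ge1/20$.

*Case 2: $\eta\sigma<80h\beta$.* Here the chain is too slow to reach $I$. We have
$$\eta\,\mathbb E_xV\le161hb^2,\qquad\eta\sigma_x\le81hb .$$
For $\beta\le1$ these follow from the bounds above. For $\beta>1$ they follow from $|\eta V|\le h$.

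By (10), $T\le5cw_0/(hb^2)$. So for $t<T$, the displacement $w_0-w_t$ is the sum of a drift and a martingale. The drift is at most $805c\,w_0\le0.01w_0$. The martingale has variance at most $81^2\cdot5c\,hw_0\le0.11w_0^2$. Being in $I$ requires a displacement of at least $14w_0/15$. Chebyshev's inequality gives $P(w_t\in I)<1/2$, so $f>1/2$. ∎

### A.4 Proof of Theorem 4

We use two standard facts. A sum of independent symmetric unimodal variables is symmetric unimodal. A density with variance $\sigma^2$ has supremum at least $(12\sigma^2)^{-1/2}$.

**(i)** Condition on $\omega$. The $\phi_m$ are independent and uniform, so $\phi_m=\frac{2\pi}3Z_m+U_m$, with $Z_m$ uniform on $\{-1,0,1\}$ and $U_m$ uniform on $[-\pi/3,\pi/3]$, all independent. Note that $\mathbb Ee^{\mathrm iU_m}=\theta$.

Let $S=\sum_mZ_m$, which is symmetric. Since $\sum_m\alpha_m\equiv\sum_m\phi_m-\omega\bar u$ modulo $2\pi$,
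$$\mathbb E\Big[\cos\Big(\sum_m\alpha_m\Big)\mathrm{sign}(S)\Big]=\theta^M\,\mathrm{Re}\Big(e^{-\mathrm i\omega\bar u}\,\mathbb E\big[e^{2\pi\mathrm iS/3}\mathrm{sign}(S)\big]\Big)=c_M\theta^M\sin(\omega\bar u),$$
where $c_M=\mathbb E\sin(2\pi|S|/3)$.

To evaluate $c_M$, condition on $S'=S-Z_M$. If $S'\ne0$, then $|S|$ is uniform on three consecutive integers, and the sine averages to zero. If $S'=0$, it averages to $1/\sqrt3$. Adding an independent uniform variable on $[-\frac12,\frac12]$ to $S'$ gives a density with maximum $P(S'=0)$ and variance at most $2M/3$. Hence
$$c_M=P(S'=0)/\sqrt3\ge1/\sqrt{24M}.$$

Integration by parts gives
$$\frac\pi2\hat\psi(\omega)=\frac{\sin r\omega}{r\omega^2}-\frac{\sin2R\omega-\sin R\omega}{R\omega^2}.$$
For $\omega\le1/R$, the definition of $\hat\psi$ bounds this in absolute value by $2R^2\omega$. For $\omega>1/R$, the formula bounds it by $\min\{1/\omega,1/(r\omega^2)\}+2/(R\omega^2)$. Therefore
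$$\|\hat\psi\|_1:=\int_0^\infty|\hat\psi|\le\frac2\pi\big(4+\ln(R/r)\big).$$
By Fourier inversion, $\psi(y)=\int_0^\infty\hat\psi(\omega)\sin(\omega y)\,d\omega$. Averaging over $\omega$ proves (i) with $\gamma=c_M\theta^M/\|\hat\psi\|_1$.

**(ii)** The lower bound is (i) with $r=\epsilon$ and $R=1$.

For the upper bound, let the inputs $u_m$ be independent and uniform on $[-1,1]$. Their sum $\Sigma$ has a continuous symmetric unimodal density $q$, with $q(0)\ge1/(2\sqrt M)$. For a small $b>M\epsilon$, let $K(y)=y^{-1}\mathbf 1\{M\epsilon\le|y|\le b\}$. An output $V$ with worst-case margin $\gamma'\ge0$ satisfies
$$\mathbb E[VK(\Sigma)]\ge2\gamma'q(b)\ln\frac b{M\epsilon}.\tag{11}$$

To bound the left side, fix all randomness of the scheme, so that each message is a function $Q_m(u_m)$. Define
$$A_m(\omega)=\sum_{y}\big|\mathbb E[e^{\mathrm i\omega u_m}\mathbf 1\{Q_m(u_m)=y\}]\big|\le1 .$$
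Summing over the possible messages gives $|\mathbb E[Ve^{\mathrm i\omega\Sigma}]|\le\prod_mA_m(\omega)$. The Cauchy–Schwarz inequality and Plancherel's identity give $\int_{\mathbb R}A_m^2\le3\pi$.

Also, $A_m(\omega)=\mathbb E\cos(\omega u_m-\vartheta_{Q_m(u_m)})$ for three suitable angles $\vartheta_y$. The density of $\omega u_m$ modulo $2\pi$ is at most $(\pi+|\omega|)/(2\pi|\omega|)$. So its circular distance to the nearest of these angles stochastically dominates a uniform variable on $[0,t_\omega]$, where
$$t_\omega=\frac{\pi|\omega|}{3(\pi+|\omega|)} .$$
Hence $A_m(\omega)\le\sin(t_\omega)/t_\omega$, which decreases to $\theta$ as $|\omega|\to\infty$.

The Fourier transform of $K$ is at most $\min\{2b|\omega|,4\}$ in absolute value, because the sine integral lies in $[0,2]$ on the positive axis. Apply Parseval's identity and split the integral at $|\omega|=\Omega$. Using $\int A_1A_2\le3\pi$ on the high frequencies gives
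$$\mathbb E[VK(\Sigma)]\le\frac{b\Omega^2}\pi+6\Big(\frac{\sin t_\Omega}{t_\Omega}\Big)^{M-2}.$$
This bound survives averaging over the randomness of the scheme. Combine it with (11), and let $\epsilon\to0$, then $b\to0$, then $\Omega\to\infty$. The limit superior is at most $3\theta^{M-2}/q(0)\le9\sqrt M\theta^M$. ∎

### A.5 Proof of Theorem 5

By (9) and Theorem 4(i),
$$\frac1T\sum_{t<T}\sum_i\mathbb E\big[\nabla_iF(w^{(t)})\,\psi(\bar g_i^{(t)})\big]\le\frac{\delta_T}\gamma.\tag{12}$$
For all real $x$ and $y$,
$$x\psi(y)\ge|x|\big(1-2\cdot\mathbf 1\{\mathrm{sign}(y)\ne\mathrm{sign}(x)\}-\mathbf 1\{|y|\notin\{0\}\cup[r,R]\}\big).$$
Substituting this into (12) proves (6).

For (7), we first bound the true gradients along the path. Let $D(w)=\sqrt{2L(F(w)-F^*)}$. Minimizing over $y$ in Assumption 2 gives $\|\nabla F(w)\|_2\le D(w)$. Inserting this into Assumption 2 gives $D(y)\le D(w)+L\|y-w\|_2$. Therefore
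$$\|\nabla F(w^{(t)})\|_2\le\sqrt{2L\Delta}+L\eta\sqrt d\,T=R/2 .$$

Next, for $|x|\le R/2$ and every $y$,
$$x\psi(y)\ge|x|-r-2|y-x|.\tag{13}$$
By symmetry, it suffices to check this for $x\ge0$.

- If $y\le0$, then $x\psi(y)\ge-x$ and $|y-x|\ge x$.
- If $0<y<r$ or $y>R$, then $x\psi(y)\ge0$ and $x\le r+|y-x|$.
- If $r\le y\le R$, then $x\psi(y)=x$.

Substitute (13) into (12) and use $dr=\delta_T$. The coefficient of $\delta_T$ becomes $1+1/\gamma$. Since $R/r\le4dT$, this is at most $5\sqrt M\,\theta^{-M}(6+\ln(dT))$, which proves (7). ∎
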